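# Fixed Versus Varying Step Length in a Discrete-Time Neural Network for Linear L₁ Estimation: Sharp Local Convergence Speeds

Claude

*Autonomous unpublished manuscript*

***Abstract*— The discrete-time neural network of Xia, Sun, and Zheng for linear L₁ estimation was observed to run faster with a fixed step length than with a standard varying one. We ask whether any step-length rule can beat the best fixed step. We answer this for the final phase of convergence to a strictly complementary equilibrium, from a generic initial error. Let the best fixed step reduce the squared error by a small fraction δ per iteration. With only bound constraints, no sequence of real steps achieves more than δ/(1−16δ²). With general linear constraints, the gain is at most 4/3+O(δ), and 4/3 is sharp. When there are only bound constraints and one slow mode dominates, the line-search step loses at least the ratio of a geometric to an arithmetic mean, for every relaxation factor in (0,2). For large unconstrained Gaussian problems we obtain the best step in closed form and the limit law of its speed. For slowly converging unconstrained problems, including L₁ image restoration, the step 6/7 is minimax optimal among fixed steps.**

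***Index Terms*— Discrete-time neural network, linear L₁ estimation, local convergence, optimal step length, random matrix.**

## I. Introduction

Linear L₁ estimation is a standard tool for regression and image restoration under non-Gaussian noise. Xia, Sun, and Zheng [1] solve large problems of this kind with a discrete-time neural network, which belongs to the projection and contraction family of He [2] and Solodov and Tseng [3]. They prove global convergence for fixed steps below 1/2, compute with the steps 0.7 and 0.75, and find these faster than the usual varying step.

They attribute the difference to the varying step becoming very small. With normalized weights, however, that step never falls below 1/8. Their rule also contains a factor 1/2 that can be removed, after which it is locally an exact line search for the distance to the solution. One would expect this line search, or a good schedule, to beat every fixed step. We show that this expectation is largely wrong.

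Four types of earlier work bear on the question. The first chooses the step to optimize a one-iteration estimate and proves global rates [2]–[4]. It does not compare the speeds actually attained. The second accelerates other iterations by step schedules, including Richardson's method [5] and primal-dual gradient methods [6], [7]. Richardson parameters for complex spectra are studied in [8]. The exact worst-case factor of the line search is known for symmetric and shifted skew-symmetric matrices [9]. In the symmetric definite case it equals that of the best fixed step. The matrix that arises here is in general not normal, and the outcome differs.

The third type derives local rates of splitting methods from the active submatrix [10]–[12]. We use the same linearization idea, but in this network the inactive rows also affect the damping. The fourth concerns random data. Xiong [13] gives high-probability rate bounds for restarted primal-dual iterations when the optimal basis is planted. Knight [14] finds the limit law of the basis selected by quantile regression when the number of unknowns is fixed.

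This paper proves four results. All concern local convergence to a strictly complementary equilibrium from a generic error. The solution need not be unique.

1. When convergence is slow, schedules gain at most a factor 4/3 asymptotically, and essentially nothing if there are only bound constraints (Theorem 1).
2. When one slow mode dominates, we find the asymptotic speed of the under-relaxed varying rule. With only bound constraints, we bound it for every relaxation factor (Theorem 2).
3. For unconstrained Gaussian problems with a growing number of unknowns and no planted basis, a fixed step is exactly optimal with probability tending to one. We find its limit and the limit law of its speed (Theorem 3).
4. On slowly converging unconstrained problems, the step 6/7 asymptotically attains at least 48/49 of the speed of any rule (Theorem 4).

Section II describes the network and defines speed. Section III compares the step rules, Section IV treats random problems, and Section V treats image restoration. Section VI concludes.

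## II. Linear L₁ Estimation Problem and Step-Length Rules

### A. Problem and Existing Algorithms

The problem is

$$\min\|Dx-d\|_1\quad\text{s.t.}\quad Bx=b,\quad Ax\le p,\quad x\in X,\tag{1}$$

where $D\in R^{m\times n}$, $B\in R^{l\times n}$, $A\in R^{r\times n}$, and $X$ is a box, possibly unbounded. As in [1], a hat means that a matrix and its right-hand side have been divided by the spectral norm of that matrix. Unmarked norms are Euclidean or spectral. Put

$$K=\begin{pmatrix}\hat D\\ \hat B\\ \hat A\end{pmatrix},\qquad M=\begin{pmatrix}0&K^T\\-K&0\end{pmatrix},\qquad C=I-M,\qquad q=(0,\hat d,\hat b,\hat p).$$

Let $g_\Omega$ be the projection onto $\Omega=X\times[-1,1]^m\times R^l\times R^r_+$. With state $u=(x,y,z_I,z_{II})$, the network is

$$u_{k+1}=u_k+h_kF(u_k),\qquad F(u)=Ce(u),\qquad e(u)=g_\Omega(Cu-q)-u.\tag{2}$$

Let $L=1+\|K\|^2$. Then $2\le L\le4$, and $L=2$ when $B$ and $A$ are absent. The symmetric part of $C^{-1}$ is

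$$S=(CC^T)^{-1}=\operatorname{diag}\big((I+K^TK)^{-1},(I+KK^T)^{-1}\big),\qquad I/L\preceq S\preceq I.$$

The varying rule with relaxation factor $\gamma\in(0,2)$ is

$$h_k=\gamma\frac{\|e(u_k)\|^2}{\|F(u_k)\|^2}=\gamma\frac{F(u_k)^TSF(u_k)}{\|F(u_k)\|^2}\in[\gamma/L,\gamma].\tag{3}$$

The comparison in [1] uses $\gamma=1/2$. Every equilibrium $u^*$ satisfies $(u-u^*)^TF(u)\le-\|e(u)\|^2$ for all $u$ [1]–[3]. Hence, under (3) or a fixed step $0<h<2/L$, the distance to each equilibrium is nonincreasing and the network converges globally.

### B. Local Convergence Speed

Call an equilibrium $u^*$ *regular* if no coordinate of $Cu^*-q$ is an endpoint of the corresponding interval of $\Omega$. This is strict complementarity, and we assume it throughout.

Let $\Pi$ be the diagonal projector onto the unsaturated coordinates, that is, those of $Cu^*-q$ lying inside their intervals. For small $w$,

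$$F(u^*+w)=Jw,\qquad J=CE,\qquad E=-(\Pi M+I-\Pi).$$

Let $M_0=\Pi M\Pi$. It has the form of $M$ with $K$ replaced by the matrix $K_0$ whose saturated rows and columns are set to zero. Let $P$ be the orthogonal projector onto $\mathcal H=\operatorname{ran}M_0\oplus\ker\Pi$. Lemma 1 shows that $\mathcal H=\operatorname{ran}J$ and that $T=-(J|_{\mathcal H})^{-1}$ exists.

A *run* is a sequence $w_{k+1}=(I+h_kJ)w_k$ with $w_0\in\mathcal H$ and arbitrary real $h_k$. Its *speed* is

$$1-\limsup_{k\to\infty}\|w_k\|^{2/k}.$$

At a small speed $\delta$, one decimal digit costs about $4.6/\delta$ iterations. The error of any trajectory converging to $u^*$ is eventually a run, because its increments eventually lie in $\mathcal H$.

A run is *generic* if $w_0$ is not orthogonal to any left eigenspace of $T$. This excludes finitely many proper subspaces. For an eigenvalue $\lambda=\alpha+i\beta$ of $T$, put

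$$\phi_\lambda(h)=1-|1-h/\lambda|^2=\frac{h(2\alpha-h)}{|\lambda|^2}.$$

Pairing a generic run with left eigenvectors gives a constant $c_0>0$ such that

$$\|w_k\|^2\ge c_0\prod_{j<k}\big(1-\phi_\lambda(h_j)\big)\quad\text{for all }\lambda\text{ and }k.\tag{4}$$

By (4) and the spectral radius formula, a generic run with fixed step $h$ has speed $\delta(h)=\min_\lambda\phi_\lambda(h)$. This function is strictly concave. Denote its maximizer by $h_*$ and its maximum by $\delta_*$.

*Remark 1:* The steps of a run may be negative or unbounded, and may depend on the whole problem and history. Runs do not describe the phase before the saturation pattern settles.

## III. Comparison of Fixed and Varying Step Lengths

We begin with two lemmas on the spectrum. A superscript $+$ denotes the pseudoinverse.

**Lemma 1:** The matrix $J$ has range $\mathcal H$ and is invertible on $\mathcal H$, where

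$$T=M_0^++PC^{-1}.\tag{5}$$

If $T\zeta=(\alpha+i\beta)\zeta$ and $\|\zeta\|=1$, then $\alpha=\zeta^*S\zeta\in[1/L,1]$. In particular, $h_*\in[1/L,1]$ and $\delta_*>0$.

*Proof:* Expanding and using $w^TMw=0$ gives

$$w^TJw=-(w+Mw)^T\big(\Pi Mw+(I-\Pi)w\big)=-\|Ew\|^2.\tag{6}$$

Thus $J+J^T=-2E^TE$, and $J^T$ vanishes on $\ker J=\ker E=\mathcal H^\perp$. This proves the first assertion.

For $w\in\mathcal H$, put $z=Tw$ and $f=C^{-1}w$. The equation $Ez=-f$ says that $z-f\in\operatorname{ran}\Pi$ and $\Pi Mz=\Pi f$. Hence

$$M_0(z-f)=\Pi(f-Mf)=\Pi w.$$

Applying $M_0^+$ gives $P(z-f)=M_0^+w$, which is (5). Since $M_0^+$ is skew-symmetric, $\alpha=\zeta^*S\zeta$. Finally, $\phi_\lambda$ has its maximum at $\alpha$ and is positive at $1/L$. ∎

By (6), rule (3) with $\gamma=1$ minimizes $\|w_{k+1}\|$ over $h_k$.

Let $\sigma_1\le\sigma_2\le\cdots$ be the positive singular values of $K_0$, with orthonormal singular vectors satisfying $K_0v_j=\sigma_js_j$. Then $\omega_j=(v_j,-is_j)/\sqrt2$ is an eigenvector of $M_0^+$ with eigenvalue $i/\sigma_j$. Let $\Delta_j$ be the distance from this eigenvalue to the others, counted with multiplicity. Define

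$$\mu_j=v_j^T(I+K^TK)^{-1}v_j,\qquad \nu_j=s_j^T(I+KK^T)^{-1}s_j.$$

These numbers involve the full matrix $K$.

**Lemma 2:** Every eigenvalue of $T$ is within distance 1 of an eigenvalue of $M_0^+$. If $\Delta_j>2$, exactly one eigenvalue $\lambda_j$ of $T$ is within distance 1 of $i/\sigma_j$. It is simple and has a unit eigenvector $\zeta_j$ with

$$\zeta_j=\omega_j+O(1/\Delta_j),\qquad \operatorname{Re}\lambda_j=\frac{\mu_j+\nu_j}{2}+O(1/\Delta_j).$$

The implied constants are absolute.

*Proof:* Let $0\le t\le1$. A unit eigenvector $\zeta$ of $M_0^++tPC^{-1}$ on $\mathcal H$, with eigenvalue $\lambda$, satisfies $\|(M_0^+-\lambda)\zeta\|\le1$. Since $M_0^+$ is normal, this locates the eigenvalues. Continuity in $t$ gives the count. The same inequality bounds the component of $\zeta_j$ orthogonal to $\omega_j$ by $1/(\Delta_j-1)$. Now apply Lemma 1 and $\omega_j^*S\omega_j=(\mu_j+\nu_j)/2$. ∎

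The first theorem needs no spectral gap.

**Theorem 1:** Suppose $\delta_*<1/(2L^2)$ at a regular equilibrium, and put $\bar h=2/L-2L\delta_*$. Every generic run has speed at most

$$\frac{\delta_*}{\bar h(2-\bar h)}.\tag{7}$$

This equals $\delta_*/(1-16\delta_*^2)$ when $L=2$, and is at most $(4/3+O(\delta_*))\delta_*$ in general. If $h_*\le\bar h$, no generic run has speed above $\delta_*$.

*Proof:* Note that $1/L<\bar h<1$. Call an eigenvalue *slow* if $|\beta|\ge1$. Any other eigenvalue has $|\lambda|^2<2$, so

$$\phi_\lambda(h)>\frac{(1/L)(2/L-\bar h)}{2}=\delta_*\qquad\text{for }1/L\le h\le\bar h.$$

Therefore slow eigenvalues exist. Moreover, the concave function $\delta_s=\min_{\lambda\text{ slow}}\phi_\lambda$ equals $\delta$ on a neighborhood of $[1/L,\bar h]$. Let $h_s$ maximize $\delta_s$. Then $h_s\in[1/L,1]$.

Take a generic run. Moving each $h_j$ to the nearest point of $[1/L,1]$ can only decrease the factors in (4). For slow $\lambda$, the function

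$$\log(1-\phi_\lambda(h))=\log\big((h-\alpha)^2+\beta^2\big)-\log|\lambda|^2$$

is convex on this interval, because $|h-\alpha|\le|\beta|$ there. By Jensen's inequality, replacing the first $k$ clipped steps by their mean does not increase the product for any slow $\lambda$. Maximizing over slow $\lambda$ gives

$$\|w_k\|^2\ge c_0(1-\delta_s(h_s))^k.$$

So the speed is at most $\delta_s(h_s)$.

If $h_*\le\bar h$, then $h_*$ is a local, hence global, maximizer of $\delta_s$, and $\delta_s(h_s)=\delta_*$. The same equality holds if $h_s\le\bar h$. If $h_s>\bar h$, every slow $\lambda$ has $\phi_\lambda(h_s)>0$, and $\alpha\le1$ gives

$$\frac{\phi_\lambda(\bar h)}{\phi_\lambda(h_s)}=\frac{\bar h(2\alpha-\bar h)}{h_s(2\alpha-h_s)}\ge\frac{\bar h(2-\bar h)}{h_s(2-h_s)}\ge\bar h(2-\bar h).$$

Thus $\bar h(2-\bar h)\delta_s(h_s)\le\delta_s(\bar h)\le\delta_*$, which proves (7). ∎

To analyze rule (3), consider a sequence of problems with regular equilibria. We say that it has a *dominant slow mode* if the following two conditions hold.

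- **(H1)** $\Delta_1\to\infty$. This implies $\sigma_1\to0$.
- **(H2)** For each $\varepsilon>0$ there is $\kappa>1$ such that, for all but finitely many problems, $\phi_\lambda(h)\ge\kappa\phi_{\lambda_1}(h)$ whenever $\lambda\ne\lambda_1,\bar\lambda_1$ and $0<h\le2/L-\varepsilon$.

Both hold if $\sigma_1/\sigma_2\to0$, where $\sigma_2=1$ when $K_0$ has rank one. Indeed, Lemma 2 then gives $|\lambda|=o(|\lambda_1|)$ for the other eigenvalues, while $\phi_\lambda(h)\ge\varepsilon h/|\lambda|^2$ and $\phi_{\lambda_1}(h)\le2h/|\lambda_1|^2$. Section IV verifies both conditions for Gaussian problems. Put

$$h_A=\frac{\mu_1+\nu_1}{2},\qquad h_G=\sqrt{\mu_1\nu_1}.$$

**Theorem 2:** Assume a dominant slow mode and $h_A\le2/L$, the latter being automatic when $L=2$. Fix $\gamma\in(0,2)$. The following hold, with $o(1)$ uniform over generic runs.

(a) $h_*=h_A+o(1)$ and $\delta_*=\sigma_1^2(h_A^2+o(1))$.

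(b) If $\gamma<\liminf 2/L$, rule (3) has speed $\big(\gamma(2-\gamma)h_G/h_A+o(1)\big)\delta_*$.

(c) If $L=2$, rule (3) has speed at most $(h_G/h_A+o(1))\delta_*$, whatever the value of $\gamma$.

*Proof:* Write $\sigma=\sigma_1$ and $\phi=\phi_{\lambda_1}$. By Lemma 2, uniformly for $0\le h\le2$,

$$\phi(h)=\sigma^2\big(h(2h_A-h)+o(1)\big).\tag{8}$$

We have $\delta\le\phi$, and (H2) eventually gives equality on $(0,2/L-\varepsilon]$. Letting $\varepsilon\to0$ proves (a).

For a generic run of (3), put $H_k=\sum_{j<k}h_j$ and $\tilde h_k=\sum_{j<k}h_j^2/H_k$. Then

$$\sum_{j<k}\phi_\lambda(h_j)=\frac{H_k}{\tilde h_k}\,\phi_\lambda(\tilde h_k),\qquad \frac kL\le\frac{H_k}{\tilde h_k}\le k.\tag{9}$$

With $\Phi_k=\sum_{j<k}\phi(h_j)$, we also have

$$\prod_{j<k}(1-\phi(h_j))=\exp\big(-\Phi_k+O(k\sigma^4)\big).\tag{10}$$

Fix a small $\varepsilon>0$ and a problem far enough along the sequence.

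*Case 1: $\tilde h_k\le2/L-\varepsilon$ for all large $k$.* By (9), $\Phi_k\ge c_1k\sigma^2$, where $c_1>0$ depends only on $\varepsilon$ and $\gamma$. By (9) and (H2), each other eigenvalue has $\sum_{j<k}\phi_\lambda(h_j)\ge\kappa\Phi_k$.

Since $1-t\le e^{-t}$, the squared component of $w_k$ in the generalized eigenspace of such an eigenvalue is at most $e^{-\kappa\Phi_k}$ times a polynomial in $k$. The polynomial accounts for Jordan blocks, whose expansion has polynomially many terms, each omitting boundedly many factors. Comparing with (10), we obtain

$$Jw_k=\operatorname{Re}(\xi_k\zeta_1)+r_k,\qquad \xi_{k+1}=(1-h_k/\lambda_1)\xi_k,\qquad \lim_{k\to\infty}\frac{\|r_k\|}{|\xi_k|}=0.$$

Here $\xi_0\ne0$ by genericity.

Let $t_k=\arg\xi_k$ and $\psi(t)=\mu_1\cos^2t+\nu_1\sin^2t$. For large $k$, the direction of $Jw_k$ is $(v_1\cos t_k,s_1\sin t_k)+o(1)$. Since $1/\lambda_1=-i\sigma+O(\sigma^2)$, rule (3) gives

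$$h_k=\gamma\psi(t_k)+o(1),\qquad t_{k+1}-t_k=\sigma\gamma\psi(t_k)(1+o(1)).$$

By Riemann sums, each full turn of $t_k$ takes

$$\frac{1+o(1)}{\sigma\gamma}\int_0^{2\pi}\frac{dt}{\psi(t)}=\frac{2\pi+o(1)}{\sigma\gamma h_G}$$

iterations. By (8), $\Phi_k$ increases during the turn by

$$\sigma\left(\int_0^{2\pi}\big(2h_A-\gamma\psi(t)\big)\,dt+o(1)\right)=2\pi\sigma\big((2-\gamma)h_A+o(1)\big).$$

Dividing and using (10), we find the speed

$$\sigma^2\big(\gamma(2-\gamma)h_Ah_G+o(1)\big).$$

Since $\tilde h_k\le\gamma$, this proves (b). Since $\gamma(2-\gamma)\le1$, it also proves (c) in Case 1.

*Case 2: $L=2$ and $\tilde h_k>1-\varepsilon$ for infinitely many $k$.* Here $\mu_1,\nu_1\in[1/2,1]$. For these $k$,

$$\tilde h_k(2h_A-\tilde h_k)\le\mu_1+\nu_1-1+\varepsilon\le\mu_1\nu_1+\varepsilon\le h_Ah_G+\varepsilon.$$

By (4) and (8)–(10), the speed is at most $\sigma^2(h_Ah_G+\varepsilon+o(1))$. Letting $\varepsilon\to0$ completes (c). ∎

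*Remark 2:* In Case 1 the error rotates slowly between the primal and dual variables. The line search follows the rotation and swings between $\mu_1$ and $\nu_1$. The long-run decay is best served by the single step $\operatorname{Re}\lambda_1$, and each departure from it is a loss.

*Example 1:* The constant 4/3 in Theorem 1 is sharp. Take $D=B=A=\operatorname{diag}(1,\sigma/\sqrt3)$ with small $\sigma$, zero right-hand sides, and $X=[0,1]\times[-1,1]$. The equilibrium $x=y=0$, $z_I=(0,-1)$, $z_{II}=(1,1)$ is regular, and only $x_1$ is saturated.

By (5), the eigenvalues of $T$ are $1/4$ and $(\sigma^2\pm i\sigma)^{-1}$. A fixed step with positive speed must lie below 1/2, so $\delta_*\le3\sigma^2/4$. One step of length 1/4, followed by steps of length $1/(1+\sigma^2)$, has speed $\sigma^2/(1+\sigma^2)$.

*Example 2:* For the median of $m$ distinct numbers with $m$ odd, we have $D=(1,\dots,1)^T$, $\sigma_1=m^{-1/2}$, $\mu_1=1/2$, and $\nu_1\to1$. Hence $h_*\to3/4$ and $\delta_*\sim9/(16m)$. In the limit, the varying rule of [1] attains the fraction $1/\sqrt2$ of this speed. No relaxation factor attains more than $2\sqrt2/3$.

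## IV. Large Random L₁ Estimation Problems

Let (1) be unconstrained, and let $D$ and $d$ have independent standard normal entries. Suppose that $n\to\infty$ and $n/m\to c\in[0,1)$.

By general position, almost surely a basic optimal solution has exactly $n$ zero residuals, and their multipliers lie in $(-1,1)$. The equilibrium is therefore unique and regular. Let $\mathcal I$ index these residuals, and let $G=D_{\mathcal I}$ be the optimal basis.

We use two published results, with singular values listed in increasing order.

- **Hard edge** [15]. If $Y$ is an $(n+2)\times n$ standard Gaussian matrix, any fixed number of the variables $n\sigma_j(Y)^2$ converge jointly in law to variables $\Xi_j$. Almost surely, $0<\Xi_1<\Xi_2<\cdots$ and $\Xi_j\to\infty$.
- **Marchenko–Pastur law** [16]. In probability, the empirical spectrum of $D^TD/m$ converges to the law $\mathrm{MP}_c$, and its extreme eigenvalues converge to $(1\pm\sqrt c)^2$.

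The next lemma shows that selection by optimality acts on the smallest singular values like two additional rows. Its change of variables goes back to Koenker and Bassett [17]; see [14] for fixed $n$.

**Lemma 3:** There is a coupling of $G$ and $Y$ under which

$$\sum_j\big(\sigma_j(G)^{-1}-\sigma_j(Y)^{-1}\big)^2=O_P(1).$$

Moreover, $\|G^{-1}\|_F^2=O_P(n)$.

*Proof:* We first bound the solution $x^*$. For a unit vector $v$, the volume of the $\ell_1$ ball gives $\Pr(\|Dv\|_1\le4\varepsilon m)\le(9\varepsilon)^m$. Take a union bound over an $\varepsilon$-net of size at most $(3/\varepsilon)^n$, and use $\|D\|\le3\sqrt m$. For small fixed $\varepsilon$, this shows $\min_{\|v\|=1}\|Dv\|_1\ge\varepsilon m$ with probability tending to one. Since $\|Dx^*\|_1\le2\|d\|_1$, we get $\|x^*\|=O_P(1)$.

By exchangeability, we may condition on $\mathcal I=\{1,\dots,n\}$. Before conditioning, let $G$ consist of the first $n$ rows and let $x$ solve the first $n$ equations. For $i>n$, let $r_i=D_ix-d_i$. Put

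$$V=(I+xx^T)^{1/2},\qquad g=\sum_{i>n}\operatorname{sgn}(r_i)D_i^T,\qquad y=-G^{-T}g.$$

The conditioning event is $\|y\|_\infty<1$.

The density of $(G,x)$ is proportional to $|\det G|\exp(-\|GV\|_F^2/2)$. Given $(G,x)$, the law of $r$ depends only on $x$. Given $(G,x,r)$, the vector $g$ is Gaussian with mean $\|r\|_1x/(1+\|x\|^2)$ and covariance $(m-n)V^{-2}$. Passing from $g$ to $y$ contributes a second factor $|\det G|$.

Now condition on $(x,r,y)$, and choose an orthogonal $O$ with $Oy=\|y\|e_1$. The matrix $Z=OGV$, with first row $z^T$, has density proportional to

$$(\det Z)^2\exp\left(-\frac{\|Z\|_F^2}{2}\right)\exp\left(-\frac{\big\|\,\|y\|z+a\big\|^2}{2(m-n)}\right),\tag{11}$$

where the vector $a$ depends only on $(x,r)$.

The determinant is, up to sign, $\|z\|$ times the determinant of the other rows restricted to $z^\perp$. Thus the density of $z$ is proportional to $\|z\|^2$ times a Gaussian density. That Gaussian has covariance at least $(1-n/m)I$, because $\|y\|^2\le n$. Consequently,

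$$\mathbb E\|z\|^{-2}\le\frac{m}{n(m-n)}.\tag{12}$$

Form $\tilde Z$ by rescaling the first row of $Z$ to an independent length $\rho\sim\chi_{n+2}$. The last factor in (11) involves only $z$. So, after right multiplication by an independent Haar orthogonal matrix, $\tilde Z$ has density (11) without that factor. Hence $\tilde Z\tilde Z^T$ is Wishart with $n+2$ degrees of freedom, as is $Y^TY$. The inverse Wishart mean gives $\mathbb E(\tilde Z\tilde Z^T)^{-1}=I$.

Each column of $\tilde Z^{-1}$ therefore has mean squared norm 1. Given $z$, each column after the first is orthogonal to $z$, and its law is invariant under orthogonal maps fixing $z$. With $\hat x=x/\|x\|$, it follows that $\mathbb E\|\hat x^T\tilde Z^{-1}\|^2\le2$. Finally,

$$G^{-1}O^T=\big(I+(\|V\|-1)\hat x\hat x^T\big)\,\tilde Z^{-1}\,\big(I+(\rho/\|z\|-1)e_1e_1^T\big).$$

We have $\|V\|=O_P(1)$ by the first paragraph and $\rho/\|z\|=O_P(1)$ by (12). Thus $\|G^{-1}O^T-\tilde Z^{-1}\|_F=O_P(1)$. Mirsky's inequality for singular values and $\mathbb E\|\tilde Z^{-1}\|_F^2=n$ finish the proof. ∎

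**Lemma 4:** For each fixed $j$, in probability, $\nu_j\to1$ and

$$\mu_j\to\mu:=\frac{\sqrt c+\sqrt{1+c}}{1+\sqrt{1+c}}.\tag{13}$$

*Proof:* Lemma 3 and the hard-edge limit give $\sigma_j^2=\sigma_j(G)^2/\|D\|^2=O_P(1/(mn))$. Since $K^Ts_j=\sigma_jv_j$, we have $1-\sigma_j^2\le\nu_j\le1$.

Write $K=UW^{1/2}$ with $W=K^TK$. The frame $U$ is uniformly distributed, and $U,W,d$ are independent. The set $\mathcal I$ depends only on $d$ and the range of $U$. Hence $N=U_{\mathcal I}^{-1}$ is independent of $W$, and its law is invariant under left orthogonal multiplication. Lemma 3 gives $\|N\|_F^2\le\|K_{\mathcal I}^{-1}\|_F^2=O_P(mn)$. Define

$$\hat\mu=1-\frac{\operatorname{tr}(I+W)^{-1}}{\operatorname{tr}W^{-1}},\qquad \Gamma=W^{-1}\big((I+W)^{-1}-\hat\mu I\big).$$

Then $\operatorname{tr}\Gamma=0$ and $\|\Gamma\|=O_P(1)$.

For Haar orthogonal $O$, each entry of $O^T\Gamma O$ has second moment at most $2\|\Gamma\|^2/n$. Using the singular value decomposition of $N$ and its invariance, we get $\|N^T\Gamma N\|_F=O_P(m\sqrt n)$. Regard $s_j$ as a vector indexed by $\mathcal I$. Then $v_j=\sigma_jW^{-1/2}Ns_j$, so

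$$\mu_j-\hat\mu=\sigma_j^2\,s_j^TN^T\Gamma Ns_j=O_P(n^{-1/2}).$$

The Stieltjes transform of $\mathrm{MP}_c$ gives

$$\int\frac{d\,\mathrm{MP}_c(t)}{t}=\frac1{1-c},\qquad \int\frac{d\,\mathrm{MP}_c(t)}{t+(1+\sqrt c)^2}=\frac1{(1+\sqrt c)(1+\sqrt{1+c})}.$$

Therefore $\hat\mu\to1-(1-\sqrt c)/(1+\sqrt{1+c})=\mu$. ∎

**Theorem 3:** For the unconstrained Gaussian problem with $n\to\infty$ and $n/m\to c\in[0,1)$, let $\mu$ be given by (13).

(a) $h_*\to(1+\mu)/2$ in probability. With probability tending to one, no generic run has speed above $\delta_*$.

(b) $n(\sqrt m+\sqrt n)^2\delta_*$ converges in law to $\frac14(1+\mu)^2\,\Xi_1$.

(c) For each fixed $\gamma\in(0,2)$, generic runs of (3) have speed at most

$$\left(\frac{2\sqrt\mu}{1+\mu}+o_P(1)\right)\delta_*,$$

and $2\sqrt\mu/(1+\mu)<1$. For $\gamma<1$, their speed equals $\gamma(2-\gamma)$ times this expression.

*Proof:* By Lemmas 3 and 4, the triples $\big(n(\sqrt m+\sqrt n)^2\sigma_j^2,\mu_j,\nu_j\big)$ converge jointly in law to $(\Xi_j,\mu,1)$. By Skorokhod's representation theorem, we may assume almost sure convergence for all $j$. Then $\Delta_j\to\infty$, which gives (H1). Lemma 2 gives $\operatorname{Re}\lambda_j\to(1+\mu)/2$ for each fixed $j$.

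To verify (H2), choose $j_0$ with $\varepsilon\Xi_{j_0+1}>5\Xi_1$. For $2\le j\le j_0$, the ratio $\phi_{\lambda_j}(h)/\phi_{\lambda_1}(h)$ tends to $\Xi_j/\Xi_1>1$, uniformly on $(0,1]$. Every eigenvalue outside the first $j_0$ conjugate pairs has $|\lambda|\le1+1/\sigma_{j_0+1}$. For these eigenvalues and $0<h\le1-\varepsilon$, eventually

$$\frac{\phi_\lambda(h)}{\phi_{\lambda_1}(h)}\ge\frac{\varepsilon|\lambda_1|^2}{2|\lambda|^2}\ge2.$$

Theorem 2 now gives the limit of $h_*$, (b), and (c). Since $\mu<1$ and $\delta_*\to0$, eventually $h_*\le1-4\delta_*$. The last assertion of Theorem 1 completes (a). ∎

Table I evaluates these limits. For very tall problems the best step tends to 3/4.

**TABLE I.** Limits given by Theorem 3, with speeds relative to $\delta_*$

| $c$ | Best step | Speed of (3), $\gamma=1/2$ | Bound for every $\gamma$ |
|---|---|---|---|
| 0 | 0.750 | 0.707 | 0.943 |
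| 1/100 | 0.776 | 0.718 | 0.957 |
| 1/5 | 0.868 | 0.741 | 0.988 |
| 1/3 | 0.902 | 0.746 | 0.994 |

*Remark 3:* Fatou's lemma and $\mathbb E\operatorname{tr}(Y^TY)^{-1}=n$ give $\mathbb E\,\Xi_1^{-1}\le1$. So the limit law of the rescaled number of iterations per digit has a finite mean. For a square Gaussian matrix, which is the basis in the planted Gaussian model of [13], the limit law of $1/(n\sigma_1^2)$ has infinite mean [18].

## V. Application to an Image Restoration Model

Given a blur matrix $H$, an observed image $g$, and a regularization operator $Q$ with weight $\tau>0$, consider

$$\min_f\ \|Hf-g\|_1+\tau\|Qf\|_1.\tag{14}$$

This is model (20) of [1]. It is the unconstrained case of (1) in which $D$ stacks $H$ and $\tau Q$. Hence $L=2$, and every fixed step in $(0,1)$ converges globally. The best step depends on the unknown solution, but one number serves nearly as well for all data.

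**Theorem 4:** Suppose $B$ and $A$ are absent and no coordinate of $x$ is saturated at the regular equilibrium. Let $\delta_0=\delta(6/7)$. As $\delta_0\to0$, every generic run has speed at most

$$\left(\frac{49}{48}+O(\sqrt{\delta_0})\right)\delta_0,$$

with an absolute implied constant. This statement fails if 6/7 is replaced by any other step in $(0,1)$.

*Proof:* Choose $\lambda=\alpha+i\beta$ with $\phi_\lambda(6/7)=\delta_0$, and a unit eigenvector $\zeta=(\zeta_x,\zeta_y)$. Since $\alpha\ge1/2$, we have $\delta_0\ge6/(49|\lambda|^2)$. Hence $1/|\beta|=O(\sqrt{\delta_0})$.

Let $\Sigma=\operatorname{diag}(I_n,-I_m)$. The matrix $\Sigma M_0^+$ is real and symmetric. Taking the imaginary part of $\zeta^*\Sigma T\zeta$ and using (5) gives

$$|\beta|\,\big|\|\zeta_x\|^2-\|\zeta_y\|^2\big|\le1.$$

Because $x$ is unsaturated, the first block of $E\zeta=-C^{-1}\zeta/\lambda$ is $-K^T\zeta_y$. Thus $\|K^T\zeta_y\|\le1/|\beta|$. By Lemma 1,

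$$1\ge\alpha\ge\frac{\|\zeta_x\|^2}{2}+\|\zeta_y\|^2-\|K^T\zeta_y\|^2\ge\frac34-\frac1{4|\beta|}-\frac1{\beta^2}.$$

Therefore $|1-6/(7\alpha)|\le1/7+O(\sqrt{\delta_0})$. By (4), the speed of a generic run is at most

$$\max_h\phi_\lambda(h)=\frac{\alpha^2}{|\lambda|^2}=\frac{\delta_0}{1-\big(1-6/(7\alpha)\big)^2},$$

which proves the bound.

For the last assertion, Section IV supplies problems whose $h_A$ tends to any prescribed value in $[3/4,1)$. On them, (8) gives $\delta(h)/\delta_*\le1-(1-h/h_A)^2+o(1)$. The supremum of $|1-h/h_A|$ over $h_A\in[3/4,1)$ exceeds 1/7 unless $h=6/7$. ∎

## VI. Conclusion

In slow generic convergence to a regular equilibrium, step schedules improve the network of [1] by at most a factor 4/3 asymptotically. With only bound constraints, the improvement is negligible. On large unconstrained Gaussian problems, a fixed step is exactly optimal with probability tending to one, and the line search is strictly slower. For unconstrained problems such as (14), the step 6/7 converges globally and comes within about 2% of the best local speed when convergence is slow.

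The analysis does not cover the initial phase, equilibria without strict complementarity, or methods that change the search direction through momentum or restarts.
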